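\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\St}{\mathrm{St}(p,n)}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\ve}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Phase-locking on Stiefel manifolds]{Phase-locking with high probability for strongly coupled inertial Kuramoto networks on Stiefel manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

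\begin{abstract}
We study the second-order Kuramoto model of Ha, Kang and Kim on the Stiefel manifold $\St$, with non-identical frequency matrices $\Xi_i$, inertia $m\ge0$, friction $\gamma$ and coupling strength $\kappa$, on an arbitrary connected undirected network. Put $\ve=\max_i|\Xi_i|\cdot\max\{1/\kappa,\sqrt{m/\kappa}/\gamma\}$. For small $\ve$ we construct a phase-locked state near consensus and prove that it is exponentially attracting up to rotations. If moreover $p\le n-2$, it attracts all initial data outside a set of probability $Ce^{-c/\ve}$. Here positions are uniformly distributed and, for $m>0$, velocities are uniformly distributed in a ball of the natural size. The constants depend on the dimensions, the network and the relative radius of this ball, but not on $m$, $\gamma$, $\kappa$ or the frequencies. In particular, neither small inertia nor a small initial diameter is required. For $p\ge3$ and suitable non-commuting frequencies, we also show that no solution stays close to consensus unless $\ve$ is small.
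\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

The Kuramoto model \cite{Ku} describes how weakly coupled phase oscillators adjust their rhythms. Problems in attitude control, quantum synchronization and optimization have led to versions of it on spheres and matrix groups \cite{H-R,Lo}. A common setting for the real versions is the Stiefel manifold
\[
\St:=\{S\in M_{n,p}(\mathbb R):S^\top S=I_p\},
\]
on which a gradient consensus model was studied by Markdahl, Thunberg and Gon\c calves \cite{M-T-G}. Ha, Kang and Kim \cite{H-K-K} added frequency matrices $\Xi_i\in\mathfrak{so}(p)$ and inertia, and arrived at the system
\begin{equation}\label{A-1}
\begin{aligned}
m\ddot S_i={}&-mS_i\dot S_i^\top\dot S_i-\gamma\dot S_i+S_i\Xi_i+\frac m\gamma\big(2\dot S_i\Xi_i-S_i\Xi_iS_i^\top\dot S_i+S_i\dot S_i^\top S_i\Xi_i\big)\\
&+\frac\kappa N\sum_{k=1}^Na_{ik}\Big(S_k-\frac12(S_iS_i^\top S_k+S_iS_k^\top S_i)\Big),\qquad i=1,\dots,N.
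\end{aligned}
\end{equation}
Throughout, $m\ge0$, $\gamma,\kappa>0$, $N\ge2$, and $a_{ik}=a_{ki}\ge0$ are the weights of a connected graph. The configuration $S=(S_1,\dots,S_N)$ lies in $M:=\St^N$ and its velocity is tangent to $M$. The case $m=0$ is the first-order model, in which only $S(0)$ is prescribed. The coupling term is $-\kappa\nabla_i\cV$, where
\[
\cV(S):=\frac1{4N}\sum_{i,k=1}^Na_{ik}|S_i-S_k|^2 .
\]

\begin{definition}[\cite{H-K-K}]
Let $\cD(S):=\max_{i,k}|S_i-S_k|$. A solution to \eqref{A-1} exhibits \emph{complete consensus} if $\cD(S(t))\to0$, and \emph{phase-locking} if $S_i^\top S_k(t)$ converges for all $i,k$, as $t\to\infty$.
\end{definition}

For $m=0$ and identical frequencies, almost every solution reaches complete consensus on every connected graph if $p\le\frac23n-1$ \cite{M-T-G}. McRae and Boumal \cite{M-B} extended this to $p\le n-2$, which is the optimal range \cite{Ma}. For $m=0$ and non-identical frequencies, phase-locking was obtained in \cite{H-K-K} for nearly all-to-all weights and a restricted initial diameter. Kim and Shim \cite{K-S} made such conditions independent of $N$ for separable weights. For $m>0$ and non-identical frequencies, the paper \cite{H-K-K} considers only the smallness of $\cD$ for large $\kappa$, under the assumption $m=m_0\kappa^{-1-\eta}$, and leaves phase-locking as an open problem. A smallness condition on $m\kappa$ also appears in the theorem of Cho, Dong, Ha and Ryoo \cite{C-D-H-R} on generic data for the classical all-to-all model.

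There are two obstacles to a global theory. First, \eqref{A-1} is not a gradient system, and the saddle points of $\cV$ form continua, along which the frequencies make the state drift. Hence the instability of equilibria does not determine what typical solutions do, as Markdahl, Proverbio and Gon\c calves point out for the sphere \cite{M-P-G}. The robustness theorem of Angeli and Praly \cite{A-P} concerns isolated unstable equilibria. Second, if $m$ is fixed and $\kappa\to\infty$, then the damping ratio $\gamma/\sqrt{m\kappa}$ tends to zero. The limit is a conservative system, so one cannot perturb a consensus theorem for the first-order model.

In this paper, we treat all values of the inertia at once. Set $\|\Xi\|_\infty:=\max_i|\Xi_i|$ and
\begin{equation}\label{A-2}
\sigma:=\min\Big\{\frac\kappa\gamma,\sqrt{\frac\kappa m}\Big\},\qquad
\ve:=\frac{\|\Xi\|_\infty}{\gamma\sigma},\qquad
q:=\frac1\kappa\Big(\|\Xi\|_\infty+\frac m{\gamma^2}\|\Xi\|_\infty^2\Big),
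\end{equation}
with the convention $1/0=\infty$. Thus $\sigma$ is the rate at which the coupling acts, and $\ve$ compares the rate of free rotation with it. If $\ve\le1$, then $\ve^2\le q\le2\ve$, so that $\ve$ is small exactly when $q$ is. Our first result identifies the locked state.

\begin{theorem}\label{T1}
Let $1\le p\le n$. There are $\ve_0,h_0,c,C>0$, depending only on $p$, $n$ and $(a_{ik})$, with the following property. Suppose that $\ve\le\ve_0$. Then there exist $R_1=I_p,R_2,\dots,R_N\in\mathrm{SO}(p)$ with $|R_i-I_p|\le Cq$ such that, for $\Theta:=\frac1{\gamma N}\sum_kR_k\Xi_kR_k^\top$, the following assertions hold.
\begin{enumerate}
\item For each $U\in\St$, the functions $Ue^{t\Theta}R_i$ solve \eqref{A-1}.
\item If a solution satisfies $\frac m\kappa|\dot S|^2+\cV(S)\le h_0$ at some time, then there is $U\in\St$ such that
\begin{equation}\label{A-3}
|S_i(t)-Ue^{t\Theta}R_i|+|\dot S_i(t)-U\Theta e^{t\Theta}R_i|=O\big(e^{-c\min\{\kappa/\gamma,\,\gamma/m\}t}\big),\quad i=1,\dots,N.
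\end{equation}
The constant implied in \eqref{A-3} may depend on the solution and the parameters.
\end{enumerate}
\end{theorem}

Under \eqref{A-3}, the products $S_i^\top S_k$ tend to $R_i^\top R_k$, and the planes spanned by the frames tend to one fixed $p$-plane.

Our main result says that \eqref{A-3} is the typical behavior on the whole phase space. For $m>0$ and $\rho>0$, let $\mathbb P_\rho$ be the normalized Liouville measure (volume on $M$ times Lebesgue measure on the tangent spaces) on
\[
\{(S,\dot S)\in TM:|\dot S|\le\rho\sigma\}.
\]
For $m=0$, let $\mathbb P_\rho$ be the normalized volume on $M$.

\begin{theorem}\label{T2}
Let $p\le n-2$ and $\rho>0$. There are $\ve_1,c,C>0$, depending only on $p$, $n$, $(a_{ik})$ and $\rho$, such that for all $m\ge0$, $\gamma,\kappa>0$ and $(\Xi_i)$ with $\ve\le\ve_1$,
\[
\mathbb P_\rho\big(\text{the solution satisfies \eqref{A-3} for some }U\big)\ge1-Ce^{-c/\ve}.
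\]
For $\ve=0$, the probability is one.
\end{theorem}

\begin{corollary}\label{C1}
Let $p\le n-2$.
\begin{enumerate}
\item Fix $m$, $\gamma$, $(\Xi_i)$ and a bounded set of initial data. As $\kappa\to\infty$, the data in this set which do not lead to phase-locking have volume $O(e^{-c\sqrt\kappa})$ if $m>0$, and $O(e^{-c\kappa})$ if $m=0$. Here $c>0$ may depend on the fixed quantities. For almost every initial datum, the set of $\kappa$ for which phase-locking fails has finite Lebesgue measure.
\item If all $\Xi_i$ are equal, then for all $m\ge0$ and $\gamma,\kappa>0$, almost every solution exhibits complete consensus exponentially fast.
\end{enumerate}
\end{corollary}

Some exceptional set is unavoidable, since for $\Xi_i\equiv O$ every configuration with $S_i=\pm U$ is an equilibrium. For this reason Theorems 1.3 and 1.4 in the arXiv version of \cite{H-K-K}, which exclude no initial positions, cannot hold as stated. We do not use them.

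Our last result is a lower bound, valid for every solution. Let $\Xi_c:=\frac1N\sum_k\Xi_k$.

\begin{theorem}\label{T3}
Let $1\le p\le n$. There is $c>0$, depending only on $p$, $n$ and $(a_{ik})$, such that every solution to \eqref{A-1} satisfies
\[
\limsup_{t\to\infty}\cD(S(t))\ge\frac c{(1+q)\kappa}\max_i\Big(|\Xi_i-\Xi_c|+\frac m{\gamma^2}\big|[\Xi_i,\Xi_c]\big|\Big).
\]
\end{theorem}

For $p\ge3$, let $\Xi_1$ and $\Xi_2$ generate rotations of equal speed in the coordinate planes $(1,2)$ and $(1,3)$, and let the other frequencies vanish. The right-hand side is then at least a constant times $q/(1+q)$. Thus, for $p\ge3$, both the bound $Cq$ in Theorem \ref{T1} and the coupling scale
\[
\kappa\gtrsim\|\Xi\|_\infty+\frac m{\gamma^2}\|\Xi\|_\infty^2
\]
are optimal up to constants among conditions on $\|\Xi\|_\infty$. The commutator shows that inertia changes the locked configuration itself, which does not happen in the classical model.

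The proof of Theorem \ref{T2} compares two exponential rates. A solution which avoids the region of Theorem \ref{T1} must stay near a single saddle point for a time of order $1/(\sigma\ve)$, and the set of states which do so is exponentially thin. On the other hand, friction contracts volume and could push many solutions into this thin set. We use the {\L}ojasiewicz inequality to show that the stay begins so early that thinness wins.

Several ingredients are borrowed. The strict saddle property of $\cV$ is from \cite{M-B}. The modified energy and its combination with the {\L}ojasiewicz inequality follow \cite{B-B-J,H-J}. The amended potential is a standard tool for relative equilibria \cite{Mar}. Bounding the width of a trapped set by comparing two trajectories is familiar from stable manifold theory and from the analysis of perturbed gradient descent \cite{J-G}. In our setting no noise is injected along the way.

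The paper is arranged as follows. Section \ref{sec:2} recasts \eqref{A-1} as a mechanical system and collects the basic estimates. Theorems \ref{T1} and \ref{T3} are proved in Section \ref{sec:3}, and Theorem \ref{T2} and Corollary \ref{C1} in Section \ref{sec:4}. Section \ref{sec:5} discusses what remains open. Two technical lemmas are proved in the appendices.

\medskip
\noindent\textbf{Notation.} We write $\ip\cdot\cdot$ and $|\cdot|$ for the Frobenius inner product and norm, on matrices and on $N$-tuples of matrices. The letters $c,C$ denote positive constants depending only on $p$, $n$ and $(a_{ik})$, and from Section \ref{sec:4} on also on $\rho$. They never depend on $m$, $\gamma$, $\kappa$ or $(\Xi_i)$. We write $f\asymp g$ for $cg\le f\le Cg$.

\section{Preliminaries}\label{sec:2}

\subsection{The Stiefel manifold and the potential}
The orthogonal projection onto the tangent space of $\St$ at $S_i$ is
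\[
\Pi_{S_i}A=A-\tfrac12S_i(S_i^\top A+A^\top S_i).
\]
We give $M$ the induced metric, put $d:=\dim M$, and denote by $\nabla$ and $D$ the Levi-Civita connection and the covariant derivative along curves. Along a curve in $M$ one has $DS_i'=S_i''+S_iS_i'^\top S_i'$. The group $\mathrm O(n)$ acts on $M$ by $S\mapsto(QS_i)_i$. The words \emph{orbit}, \emph{invariant} and \emph{equivariant} refer to this action.

\begin{lemma}\label{L2.1}
The potential has the following properties.
\begin{enumerate}
\item $\cV\asymp\cD^2$ and $|\nabla\cV|^2\le C\cV$.
\item It has finitely many critical values $0=v_0<v_1<\dots<v_K$. With $\Delta(y):=\min_k|y-v_k|$, there is $\theta\in(\frac12,1)$ such that $\Delta(\cV)^\theta\le C|\nabla\cV|$ on $M$.
\item \textup{(McRae--Boumal \cite{M-B})} If $p\le n-2$, then $\Hess\cV$ has a negative eigenvalue at each point of the compact set $\Sigma:=\{\nabla\cV=0,\ \cV>0\}$.
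\end{enumerate}
\end{lemma}

\begin{proof}
(1) The first relation follows from connectedness. The second holds for every smooth nonnegative function on a closed manifold.

(2) By the {\L}ojasiewicz inequality \cite{Loj}, each point $z$ of an analytic manifold has a neighborhood on which the analytic function $\cV$ satisfies $|\cV-\cV(z)|^{\theta_z}\le C_z|\nabla\cV|$, with $\theta_z\in(0,1)$. Cover $M$ by finitely many such neighborhoods and increase the exponents if necessary.

(3) Since \cite{M-B} is written for unit weights, we recall the argument. For tangent $\xi$,
\[
\Hess\cV(\xi,\xi)=\frac1N\sum_{i,k}a_{ik}\big(\tr(S_k^\top S_i\xi_i^\top\xi_i)-\ip{\xi_i}{\xi_k}\big).
\]
Take $\xi_i=\Gamma-S_i\Gamma^\top S_i$, where $\Gamma$ is a standard Gaussian $n\times p$ matrix, and put $t_{ik}=\tr(S_i^\top S_k)\le p$. Then $\mathbb E\,\xi_i^\top\xi_i=(n+p-2)I_p$ and $\mathbb E\ip{\xi_i}{\xi_k}=(n-2)p+t_{ik}^2$. Therefore
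\[
\mathbb E\Hess\cV(\xi,\xi)=-\frac1N\sum_{i,k}a_{ik}(p-t_{ik})(n-2-t_{ik}),
\]
which is negative unless $\cV=0$.
\end{proof}

\subsection{A mechanical form of the model}
From now on we use the time $s=\sigma t$, denote $d/ds$ by a prime, and set
\[
\mu:=\frac{m\sigma^2}\kappa,\qquad\nu:=\frac{\gamma\sigma}\kappa,\qquad\Omega_i:=\frac{\Xi_i}{\gamma\sigma}.
\]
Then
\[
0\le\mu\le1,\qquad0<\nu\le1,\qquad\max\{\mu,\nu\}=1,\qquad|\Omega_i|\le\ve,\qquad q=\nu\ve+\mu\ve^2.
\]
Define
\[
u:=S',\qquad X(S):=(S_i\Omega_i)_i,\qquad W:=u-X,\qquad G\xi:=\big(2\Pi_{S_i}(\xi_i\Omega_i)\big)_i .
\]
The operator $G$ is skew-symmetric on $T_SM$. Both $X$ and $G$ are $O(\ve)$ in every $C^k$ norm, and $|X|$ is constant on $M$.

\begin{lemma}\label{L2.2}
For curves in $M$, system \eqref{A-1} is equivalent to each of
\begin{gather}
\mu Du=\mu Gu-\nu(u-X)-\nabla\cV,\label{B-1}\\
\mu(W_i'-W_i\Omega_i+S_iW_i^\top W_i)+\nu W_i=-\nabla_i\cV,\qquad i=1,\dots,N.\label{B-2}
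\end{gather}
\end{lemma}

\begin{proof}
Since $S_i^\top u_i$ is skew-symmetric,
\[
(Gu)_i=2u_i\Omega_i-S_i\Omega_iS_i^\top u_i+S_iu_i^\top S_i\Omega_i.
\]
Dividing \eqref{A-1} by $\kappa$ thus gives \eqref{B-1}. Substituting $W_i=u_i-S_i\Omega_i$ and expanding gives $W_i'-W_i\Omega_i+S_iW_i^\top W_i=(Du-Gu)_i$.
\end{proof}

\begin{lemma}\label{L2.3}
Let $S$ be a solution, and set
\[
\cE:=\frac\mu2|u|^2+\cV,\qquad J:=\sum_i(W_iS_i^\top-S_iW_i^\top),\qquad B_i:=S_i^\top W_i.
\]
Then
\begin{equation}\label{B-3}
\cE'=-\nu\ip Wu,\qquad\mu J'=-\nu J,\qquad\mu B_i'=\mu[B_i,\Omega_i]-\nu B_i-S_i^\top\nabla_i\cV.
\end{equation}
In particular $|J(s)|\le|J(0)|e^{-\nu s}$. The solution is global and $u$ is bounded. If $\ve\le1$, and either $\mu=0$ or $|u(0)|\le2\rho$, then $|u|\le\rho_1$, where $\rho_1$ depends only on $\rho$, $p$, $n$ and $(a_{ik})$.
\end{lemma}

\begin{proof}
The first identity follows from \eqref{B-1} and the skew-symmetry of $G$. Next,
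\[
(W_iS_i^\top)'=(W_i'-W_i\Omega_i)S_i^\top+W_iW_i^\top,\qquad B_i'=W_i^\top W_i-\Omega_iB_i+S_i^\top W_i'.
\]
Insert \eqref{B-2}. The second formula gives the equation for $B_i$. The first gives the equation for $J$, because $S_iW_i^\top W_iS_i^\top$ and $W_iW_i^\top$ are symmetric, and so is $\sum_i\nabla_i\cV\,S_i^\top$ by the invariance of $\cV$.

If $\mu=0$, then $u=X-\nabla\cV$. If $\nu=1$ and $\mu>0$, then $\mu|u|'\le-|u|+|X|+|\nabla\cV|$. If $\mu=1$, then $\cE'\le0$ whenever $\cE\ge\frac12|X|^2+\max\cV$. In each case the bounds on $u$ follow.
\end{proof}

\subsection{A modified energy}
Put $g:=(|u|^2+|\nabla\cV|^2)^{1/2}$.

\begin{lemma}\label{L2.4}
There are $\eta,a_0,A_0>0$, depending only on $p$, $n$ and $(a_{ik})$, such that for $\ve\le1$ the functional $\cL:=\cE+\eta\mu\nu\ip u{\nabla\cV}$ satisfies
\begin{gather}
\tfrac14(\mu|u|^2+2\cV)\le\cL\le2(\mu|u|^2+\cV),\qquad|\cL-\cV|\le Cg^2,\label{B-4}\\
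\cL'\le-a_0\nu(g^2-A_0\ve^2).\label{B-5}
\end{gather}
\end{lemma}

\begin{proof}
For small $\eta$, Lemma \ref{L2.1}(1) bounds the added term by $\frac\mu4|u|^2+\frac12\cV$. This gives \eqref{B-4}. By \eqref{B-3} and \eqref{B-1}, we have $\cE'\le-\frac\nu2|u|^2+C\nu\ve^2$ and
\begin{align*}
(\mu\ip u{\nabla\cV})'&=\ip{\mu Gu-\nu(u-X)-\nabla\cV}{\nabla\cV}+\mu\Hess\cV(u,u)\\
&\le-\tfrac12|\nabla\cV|^2+C|u|^2+C\ve^2.
\end{align*}
Adding $\eta\nu$ times the second estimate to the first, with $\eta$ small, gives \eqref{B-5}.
\end{proof}

\section{The phase-locked state}\label{sec:3}

In this section we prove Theorems \ref{T1} and \ref{T3}. The damping $\nu$ may be much smaller than $\ve$. For this reason, every error term in the derivative of our Lyapunov functional must either carry a factor $\nu$ or decay by itself.

\subsection{Existence}
Let $U_0$ consist of the first $p$ columns of $I_n$. Every orbit meets the slice $M_1:=\{S\in M:S_1=U_0\}$. We call $S$ \emph{planar} if $S_i\in U_0\mathrm O(p)$ for all $i$. Two elementary facts will be used.

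\begin{itemize}
\item[(F1)] A tangent vector to $M$ which is orthogonal to the orbit, and whose components with $i\ge2$ vanish, is zero. Indeed, $\Lambda_0\mapsto\Lambda_0S_1$ maps $\mathfrak{so}(n)$ onto $T_{S_1}\St$.
\item[(F2)] The Hessian of $\cV|_{M_1}$ at $S^c:=(U_0,\dots,U_0)$ is positive definite. Indeed, it equals $\frac1{2N}\sum a_{ik}|\xi_i-\xi_k|^2$ with $\xi_1=0$, and the graph is connected.
\end{itemize}

Define the mean angular velocity $\Lambda(S):=\frac1N\sum_kS_k\Omega_kS_k^\top\in\mathfrak{so}(n)$, the equivariant vector fields
\[
Y:=(\Lambda(S)S_i)_i,\qquad Z:=X-Y,\qquad\cF:=\nu Z-\nabla\cV+\mu(GY-\nabla_YY),
\]
and the amended potential $\cV_1:=\cV-\frac\mu2|Z|^2$. The field $Y$ is tangent to the orbits. Since $\Lambda(QS)=Q\Lambda(S)Q^\top$, the matrix $\Lambda$ is constant along the integral curves $e^{s\Lambda(S)}S$ of $Y$. In terms of $w:=u-Y$, equation \eqref{B-1} reads
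\begin{equation}\label{C-1}
\mu Dw=-\nu w+\mu(Gw-\nabla_wY)+\cF(S).
\end{equation}

\begin{lemma}\label{L3.1}
At a planar configuration, $Z$ is orthogonal to the orbit and $\cF=\nu Z-\nabla\cV_1$.
\end{lemma}

\begin{proof}
We have $S_iS_i^\top=U_0U_0^\top$ and $\Lambda U_0U_0^\top=\Lambda$. Hence $\sum_iZ_iS_i^\top=N\Lambda-N\Lambda=O$, which proves the first claim. Consequently, the variation of $\Lambda$ does not contribute to the differential of $|Z|^2$ at this point. Freezing $\Lambda$ and using $\Pi_{S_i}(S_i\Omega_i^2)=O$, we obtain
\[
-\tfrac12\nabla_i|Z|^2=\Pi_{S_i}(Z_i\Omega_i-\Lambda Z_i)=\Pi_{S_i}(\Lambda^2S_i-2\Lambda S_i\Omega_i)=(\nabla_YY-GY)_i.\qedhere
\]
\end{proof}

\begin{lemma}\label{L3.2}
If $\ve$ is small, there is a planar $S^*\in M_1$ with $\cF(S^*)=0$ and $|S^*-S^c|\le Cq$.
\end{lemma}

\begin{proof}
The planar part of $M_1$ is a copy of $\mathrm O(p)^{N-1}$. On it, the columns of each $\cF_i$ lie in the range of $U_0$, so $(\cF_i)_{i\ge2}$ is a tangent vector field. This field differs from the negative gradient of $\cV$ by $O(\nu\ve+\mu\ve^2)=O(q)$ in $C^1$. By (F2) and the inverse function theorem, it has a zero $S^*$ within $Cq$ of $S^c$. By Lemma \ref{L3.1} and the invariance of $\cV_1$, the vector $\cF(S^*)$ is orthogonal to the orbit. It therefore vanishes by (F1).
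\end{proof}

Write $S_i^*=U_0R_i$. By \eqref{C-1} and equivariance, $Qe^{s\Lambda(S^*)}S^*$ is a solution with $w\equiv0$ for each $Q\in\mathrm O(n)$. In the original time this solution is $Ue^{t\Theta}R_i$ with $U=QU_0$. This proves Theorem \ref{T1}(1).

\subsection{Orbital stability}
We first absorb the force $\nu Z(S^*)$ into the potential. Define the invariant functions
\[
f(S):=\sum_{i\ge2}\ip{U_0^\top Z_i(S^*)}{S_1^\top S_i},\qquad\Phi:=\cV_1-\nu f.
\]
At $S^*$ we have $\nabla_if=Z_i$ for $i\ge2$, and both $\nabla f$ and $Z$ are orthogonal to the orbit. By (F1) and Lemma \ref{L3.1},
\[
\nabla f(S^*)=Z(S^*),\qquad\nabla\Phi(S^*)=0.
\]
Put $r(S):=|S-S^*|$ on $M_1$ and extend $r$ invariantly to $M$. This is consistent because the stabilizer of $U_0$ fixes $S^*$.

\begin{lemma}\label{L3.3}
If $h_0$ and then $\ve$ are small enough, the following estimates hold on $\{\cV\le4h_0\}$:
\begin{gather*}
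|\nabla\cV|^2\asymp\cV,\qquad\Phi-\Phi(S^*)\asymp r^2,\qquad|\nabla\Phi|\asymp r,\\
|Z-\nabla f|+|\cF+\nabla\Phi|+|\nabla_Y\nabla\Phi|\le C\ve r.
\end{gather*}
\end{lemma}

\begin{proof}
By invariance we may take $S\in M_1$. Then $S$ is close to $S^c$ by Lemma \ref{L2.1}(1). Since $\Phi-\cV=O(\ve)$ in $C^3$, (F2) shows that $\cV|_{M_1}$ and $\Phi|_{M_1}$ are uniformly convex in a fixed coordinate ball about $S^c$. The full gradients of $\cV$ and $\Phi$ vanish at $S^c$ and $S^*$, respectively. This proves the first line.

The three vector fields in the second line are $O(\ve)$ in $C^1$ and vanish at $S^*$. For the last one, note that $\nabla\Phi$ vanishes along the orbit of $S^*$, to which $Y$ is tangent.
\end{proof}

\noindent\textbf{(Proof of Theorem \ref{T1}(2))}: We proceed in three steps.

\smallskip
\noindent$\bullet$ Step A (confinement). Since $\frac m\kappa|\dot S|^2=\mu|u|^2$, the assumption gives $\cL\le2h_0$ at some time, which we take to be $0$. On $\{\cL\le2h_0\}$ we have $\cV\le4h_0$, and hence $g^2\ge c\cL$ by Lemma \ref{L3.3}. By \eqref{B-5}, this set is positively invariant for small $\ve$. Thus Lemma \ref{L3.3} applies for all $s\ge0$.

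\smallskip
\noindent$\bullet$ Step B (a Lyapunov functional). Let $O_*$ denote any term bounded by $e^{-\nu s}$ times a constant that may depend on the solution. We have $\ip WY=\frac12\ip\Lambda J$. Thus Lemma \ref{L2.3} gives
\[
\ip WY=O_*,\qquad(\mu\ip WY)'=\tfrac12\big(\mu\ip{\Lambda'}J-\nu\ip\Lambda J\big)=O_*.
\]
From $u=w+Y$, $W=w-Z$ and $X=Y+Z$ we obtain
\[
\cE=\frac\mu2|w|^2+\cV_1+\frac\mu2|X|^2+\mu\ip WY.
\]
Recall that $|X|$ is constant and $\ip{\nabla f}Y=0$. Hence \eqref{B-3} and Lemma \ref{L3.3} yield
\begin{equation}\label{C-2}
\begin{aligned}
\Big(\frac\mu2|w|^2+\Phi\Big)'&=-\nu\ip Ww-\nu\ip{\nabla f}w+O_*\\
&=-\nu|w|^2+\nu\ip{Z-\nabla f}w+O_*\le-\nu|w|^2+C\nu\ve r|w|+O_*.
\end{aligned}
\end{equation}
On the other hand, \eqref{C-1} and Lemma \ref{L3.3} give, for small $\ve$,
\begin{equation}\label{C-3}
\begin{aligned}
(\mu\ip w{\nabla\Phi})'&=\ip{-\nu w+\mu(Gw-\nabla_wY)+\cF}{\nabla\Phi}+\mu\ip w{\nabla_w\nabla\Phi+\nabla_Y\nabla\Phi}\\
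&\le-|\nabla\Phi|^2+C\ve r^2+Cr|w|+C|w|^2\le-cr^2+C|w|^2.
\end{aligned}
\end{equation}
Set
\[
F:=\frac\mu2|w|^2+\Phi-\Phi(S^*)+\eta_1\mu\nu\ip w{\nabla\Phi}.
\]
Choose first $\eta_1$ and then $\ve_0$ small. Then $F\asymp\mu|w|^2+r^2$, and \eqref{C-2}--\eqref{C-3} give $F'\le-c\nu F+O_*$. Therefore $r$ and $w$ are $O(e^{-c\nu s})$, with a smaller $c$. When $\mu=0$, the bound on $w$ follows from $w=\cF(S)=O(r)$.

\smallskip
\noindent$\bullet$ Step C (the limit). The derivative of $\Lambda$ in the direction $Y$ is zero, so $|\Lambda(S)'|\le C|w|$. Thus $\Lambda(S(s))$ converges to some $\Lambda_\infty$ at the rate $e^{-c\nu s}$. Since
\[
(e^{-s\Lambda_\infty}S)'=e^{-s\Lambda_\infty}\big(w+(\Lambda(S)-\Lambda_\infty)S\big),
\]
the configuration $e^{-s\Lambda_\infty}S(s)$ converges at the same rate to some $S^\infty$. We have $r(S^\infty)=0$, so $S^\infty=QS^*$ for some $Q\in\mathrm O(n)$. By equivariance, $\Lambda(S^\infty)=\Lambda_\infty$. Hence
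\[
S(s)-Qe^{s\Lambda(S^*)}S^*=O(e^{-c\nu s}).
\]
The derivative obeys the same bound because $u=w+\Lambda(S)S$. Finally, $\nu\sigma=\min\{\kappa/\gamma,\gamma/m\}$, and \eqref{A-3} follows. \qed

\subsection{Necessity of the coupling scale}\

\smallskip
\noindent\textbf{(Proof of Theorem \ref{T3})}: Let $D_\infty:=\limsup_{s\to\infty}\cD(S(s))$ and $\Omega_c:=\frac1N\sum_k\Omega_k$. A bar denotes the limit of time averages over $[0,s_l]$, along one sequence $s_l\to\infty$ for which all the averages below converge. Derivatives of bounded functions have average zero.

The energy identity in \eqref{B-3} gives $\overline{|u|^2}=\overline{\ip Xu}$. Hence $\overline{|u|}+\overline{|W|}\le C\ve$. Next, average the identity
\[
S_i^\top u_i-S_k^\top u_k=\big(S_i^\top(S_i-S_k)\big)'-u_i^\top(S_i-S_k)+(S_i-S_k)^\top u_k.
\]
Since $S_i^\top u_i=B_i+\Omega_i$, we get
\[
\overline{B_i}+\Omega_i-\overline{B_k}-\Omega_k=O(\ve D_\infty).
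\]
Moreover, $J\to O$ and $S_1^\top JS_1=2\sum_kB_k+O(\cD|W|)$, so that $\sum_k\overline{B_k}=O(\ve D_\infty)$. Combining the two relations,
\[
\overline{B_i}=\Omega_c-\Omega_i+O(\ve D_\infty).
\]
We insert this in the average of the last equation of \eqref{B-3} and use $|\nabla_i\cV|\le C\cD$:
\[
\big|\mu[\Omega_c,\Omega_i]-\nu(\Omega_c-\Omega_i)\big|\le C(1+\nu\ve+\mu\ve^2)D_\infty=C(1+q)D_\infty.
\]
The commutator is orthogonal to $\Omega_c$ and to $\Omega_i$. Thus each of the two terms on the left obeys this bound. Their norms are $m|[\Xi_i,\Xi_c]|/(\gamma^2\kappa)$ and $|\Xi_i-\Xi_c|/\kappa$. \qed

\section{Phase-locking from random initial data}\label{sec:4}

Throughout this section $p\le n-2$. Our estimates use $\ve$ only as a positive upper bound for the $|\Omega_i|$. Thus the case $\ve=0$ of Theorem \ref{T2} follows by letting this bound tend to zero.

We call a solution \emph{captured} if $\cL<h_0/4$ at some time. By \eqref{B-4} and Theorem \ref{T1}, a captured solution satisfies \eqref{A-3}. For $\delta,\ell>0$, let $\cT(\delta,\ell)$ be the compact set of states with $|u|\le\rho_1$ whose forward solution satisfies, for some $z\in\Sigma$,
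\[
\operatorname{dist}(S(s),z)\le\delta\quad\text{and}\quad\mu|u(s)|^2\le\delta^2\qquad\text{for all }s\in[0,\ell].
\]
A \emph{state} is a pair $(S,u)\in TM$, where $u=X-\nabla\cV$ if $\mu=0$. The argument has three parts.

\smallskip
\noindent$\bullet$ A solution which is not captured often lies in $\cT(\delta,\ell)$ at times $s$ for which $\ell$ is a large multiple of $\nu s$ and is of order $1/\ve$ (Lemma \ref{L4.1}).

\noindent$\bullet$ The set $\cT(\delta,\ell)$ has width $O(e^{-c\ell})$ in suitable directions (Lemma \ref{L4.2}).

\noindent$\bullet$ Pulling this set back from time $s$ to time $0$ costs a factor of at most $e^{C\nu s}$ (Lemma \ref{L4.4}).

\subsection{Long stays near a saddle}

\begin{lemma}\label{L4.1}
Given $\delta\in(0,1)$ and $L\ge1$, there is $b\in(0,1)$ such that the following holds for all sufficiently small $\ve$, uniformly in $\mu$ and $\nu$. Put
\[
T_j:=(L+2)^j\frac b{\nu\ve}.
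\]
Suppose that a solution satisfies $|u|\le\rho_1$ and is not captured. Then there is $j\in\{0,\dots,2K+2\}$ such that the set
\[
\big\{s\in[T_j,2T_j]:(S(s),u(s))\in\cT(\delta,L\nu T_j)\big\}
\]
has Lebesgue measure at least $T_j/2$.
\end{lemma}

\begin{proof}
Below, $C_L$ denotes constants which may depend on $L$, but not on $b$ or $\delta$. The number $b$ is fixed in Step C, and $\ve$ is taken small after that.

\smallskip
\noindent$\bullet$ Step A (the energy is almost critical on a long interval). Since $g$ is bounded and $2\theta>1$, Lemma \ref{L2.1}(2) and \eqref{B-4} give
\[
\Delta(\cL)^\theta\le C|\nabla\cV|+Cg^{2\theta}\le C_1g.
\]
Define $h:=(C_1\sqrt{2A_0}\,\ve)^{1/\theta}$. For small $\ve$, we have $h<h_0/4$ and the intervals $[v_k-h,v_k+h]$ are disjoint. If $\Delta(\cL)\ge h$, then $g^2\ge2A_0\ve^2$, and \eqref{B-5} yields
\[
\cL'\le-c\nu\Delta(\cL)^{2\theta}<0.
\]
Thus $\cL$ crosses the levels $v_k\pm h$ only downward. As $\cL\ge0$, the set of times at which $\Delta(\cL)>h$ consists of at most $K+1$ intervals. Each has length at most
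\[
\frac C\nu\int_h^\infty y^{-2\theta}\,dy\le\frac C\nu\,\ve^{1/\theta-2}.
\]
Because $\theta<1$, this is less than $T_0=b/(\nu\ve)$ for small $\ve$. So each of these intervals meets at most two of the $2K+3$ intervals $[T_j,T_{j+1}]$, $0\le j\le2K+2$. Hence there are $j$ and $k$ with
\[
|\cL-v_k|\le h\quad\text{on }[T_j,T_{j+1}].
\]
Here $k\ge1$, since the solution is not captured.

\smallskip
\noindent$\bullet$ Step B (many intervals with little dissipation). Write $T=T_j$ and $\ell=L\nu T$, so that $\ell\le LT$ and $\ve\ell\le C_Lb$. Using $\theta<1$ again, we have $h\le b\ve\le\ve^2\nu T$ for small $\ve$. Integrating \eqref{B-5} gives
\[
\int_T^{(L+2)T}g^2\le\frac{2h}{a_0\nu}+A_0\ve^2(L+1)T\le C_L\ve^2T.
\]
For $s\in[T,2T]$, the interval $[s,s+\ell]$ lies in $[T,(L+2)T]$. By Fubini's theorem and Markov's inequality, at least half of these $s$ satisfy
\begin{equation}\label{D-1}
\int_s^{s+\ell}g^2\le C_L\ve^2\ell.
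\end{equation}

\smallskip
\noindent$\bullet$ Step C (localization). Fix such an $s$. By the Cauchy--Schwarz inequality, the path $S([s,s+\ell])$ has length at most $C_L\ve\ell\le C_Lb$. We choose $b$ so that this is at most $\delta/2$.

By \eqref{D-1}, there is $s_0\in[s,s+\ell]$ with $g(s_0)\le C_L\ve$. At that time $\cV\ge\cL-Cg^2\ge v_1/2$. By compactness, $S(s_0)$ lies within $\delta/2$ of some $z\in\Sigma$ when $\ve$ is small. So the whole path lies within $\delta$ of $z$. Finally,
\[
\Big|\Big(\frac\mu2|u|^2\Big)'\Big|=\big|\nu\ip Wu+\ip{\nabla\cV}u\big|\le C(g^2+\ve^2).
\]
Together with \eqref{D-1} and the bound at $s_0$, this gives $\mu|u|^2\le C_L\ve\le\delta^2$ on $[s,s+\ell]$.
\end{proof}

\subsection{The measure of the trapped states}
The next lemma does not require the saddle to be isolated or nondegenerate.

\begin{lemma}\label{L4.2}
Let $z\in\Sigma$, and let $x\in\mathbb R^d$ be normal coordinates centered at $z$. There are constants $\delta_z,\lambda_z,C_z>0$ and a unit vector $e$, all independent of $\mu,\nu$, and a number $\lambda=\lambda(\mu,\nu)\in[\lambda_z,C_z]$, with the following property. Let $\ve\le\delta_z$, and let $x,\tilde x$ be two solutions which stay within $2\delta_z$ of $z$ and satisfy $\mu|u|^2\le\delta_z^2$ on $[0,\ell]$. Suppose that $x(0)-\tilde x(0)=\beta e$ with $\beta\in\mathbb R$, and that one of the following conditions holds:
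\begin{enumerate}
\item[(a)] $x'(0)-\tilde x'(0)=\lambda\beta e$;
\item[(b)] $|x'(0)-\tilde x'(0)|\le A|\beta|$ for some $A\ge0$ with $\mu(1+A)^2\le\delta_z$.
\end{enumerate}
Then $|\beta|\le C_ze^{-\lambda_z\ell}$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:A}.
\end{proof}

For small $\mu$, the flow contracts phase volume at the large rate $d/\mu$, and Liouville's theorem is of no use. In that regime we transport graphs over $M$ instead.

\begin{lemma}\label{L4.3}
There are $A>0$ and $\mu_1\in(0,1)$, depending only on $p$, $n$, $(a_{ik})$ and $\rho$, with the following property. Let $\mu\le\mu_1$, $\ve\le1$, and let $\bar u\in M_{n,p}(\mathbb R)^N$ satisfy $|\bar u|\le2\rho$. Consider the solutions with $u(0)=\Pi_{S(0)}\bar u$, where the projection acts componentwise and this condition is omitted if $\mu=0$. Then for each $s\ge0$:
\begin{enumerate}
\item the map $\psi_s:S(0)\mapsto S(s)$ is a diffeomorphism of $M$, and the differential of $\psi_s^{-1}$ has norm at most $e^{As}$;
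\item $u(s)=u^s(S(s))$ for a vector field $u^s$ with $|u^s|\le\rho_1$ and $|\nabla_\xi u^s|\le A|\xi|$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{app:B}.
\end{proof}

\begin{lemma}\label{L4.4}
There are $\delta\in(0,1)$ and $\lambda_*,C_2>0$, independent of $\mu$ and $\nu$, such that for $\ve\le\delta$ and all $s\ge0$, $\ell>0$,
\[
\mathbb P_\rho\big((S(s),u(s))\in\cT(\delta,\ell)\big)\le Ce^{C_2\nu s-\lambda_*\ell}.
\]
\end{lemma}

\begin{proof}
Cover $\Sigma$ by finitely many balls $B(z,\delta_z)$ from Lemma \ref{L4.2}, with $\delta_z<1$. Let $\delta$ and $\lambda_*$ be the least of the corresponding $\delta_z$ and $\lambda_z$. A solution starting in $\cT(\delta,\ell)$ stays in one of the balls $B(z,2\delta_z)$ on $[0,\ell]$. This divides $\cT(\delta,\ell)$ into finitely many pieces $\cT_z$.

In these charts, the fields $u^s$ of Lemma \ref{L4.3} have a common Lipschitz constant $A'$. Fix $\mu_0\in(0,\mu_1]$ with $\mu_0(1+A')^2\le\delta$.

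\smallskip
\noindent$\bullet$ Case A ($\mu\ge\mu_0$). In the coordinates $(x,x')$, the piece $\cT_z$ is uniformly bounded. By Lemma \ref{L4.2}(a), it meets each line parallel to $(e,\lambda e)$ in a set of diameter at most $Ce^{-\lambda_*\ell}$. By Fubini's theorem, $\cT(\delta,\ell)$ has Liouville measure at most $Ce^{-\lambda_*\ell}$.

The geodesic flow preserves Liouville measure and $\tr G=0$. Hence the vector field on $TM$ defined by \eqref{B-1} has constant divergence $-d\nu/\mu$. The preimage of $\cT(\delta,\ell)$ under the time-$s$ map therefore has measure at most $Ce^{d\nu s/\mu_0-\lambda_*\ell}$. In our variables $\mathbb P_\rho$ is the normalized Liouville measure on $\{|u|\le\rho\}$, so the claim follows.

\smallskip
\noindent$\bullet$ Case B ($\mu<\mu_0$, hence $\nu=1$). Fix $\bar u$ as in Lemma \ref{L4.3}. By Lemma \ref{L4.2}(b), the set $\{x:(x,u^s(x))\in\cT_z\}$ meets each line parallel to $e$ in a set of diameter at most $Ce^{-\lambda_*\ell}$. So its volume is at most $Ce^{-\lambda_*\ell}$, and its preimage under $\psi_s$ has volume at most $Ce^{dAs-\lambda_*\ell}$. This settles the case $\mu=0$.

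For $\mu>0$, integrate this bound over $|\bar u|\le2\rho$. For each $S$, the image under $\Pi_S$ of Lebesgue measure on this ball has density at least $c$ on $\{u\in T_SM:|u|\le\rho\}$. The claim follows in both cases with $C_2=d\max\{A,1/\mu_0\}$.
\end{proof}

\subsection{Proofs of the global results}\

\smallskip
\noindent\textbf{(Proof of Theorem \ref{T2})}: Take $\delta,\lambda_*,C_2$ from Lemma \ref{L4.4}, and fix $L\ge1$ with $\lambda_*L\ge2C_2+1$. Then take $b$ from Lemma \ref{L4.1}, and let $\ve_1\le\min\{\ve_0,\delta\}$ be so small that this lemma applies. By Lemma \ref{L2.3}, all the solutions under consideration satisfy $|u|\le\rho_1$. Lemma \ref{L4.1}, Fubini's theorem and Lemma \ref{L4.4} give
\begin{align*}
\mathbb P_\rho(\text{not captured})&\le\sum_{j=0}^{2K+2}\frac2{T_j}\int_{T_j}^{2T_j}\mathbb P_\rho\big((S(s),u(s))\in\cT(\delta,L\nu T_j)\big)\,ds\\
&\le C\sum_{j=0}^{2K+2}e^{(2C_2-\lambda_*L)\nu T_j}\le Ce^{-b/\ve}.
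\end{align*}
Every captured solution satisfies \eqref{A-3}. \qed

\medskip
\noindent\textbf{(Proof of Corollary \ref{C1})}: (1) Let $m>0$. For large $\kappa$ we have $\sigma=\sqrt{\kappa/m}$, and the given set lies in $\{|\dot S|\le\sigma\}$, which has volume $C\sigma^d$. By the preceding proof, the uncaptured data in it have volume at most $C\sigma^de^{-c/\ve}$, where $1/\ve=\gamma\sqrt{\kappa/m}/\|\Xi\|_\infty$. If $m=0$, the bound is $Ce^{-c/\ve}$ with $1/\ve=\kappa/\|\Xi\|_\infty$. These bounds are integrable at $\kappa=\infty$, and being captured is an open condition in $\kappa$ and the data jointly. The last assertion follows from Fubini's theorem, applied to an increasing sequence of bounded sets.

(2) If $\Xi_i\equiv O$, then $\ve=q=0$ and $R_i=I_p$. The assertion follows from Theorem \ref{T2} for $\rho=1,2,\dots$. If $\Xi_i\equiv\Xi$, then \eqref{B-2} shows that $S_ie^{-t\Xi/\gamma}$ solves \eqref{A-1} with zero frequencies, as observed in \cite[Lemma 2.4]{H-K-K}. This transformation preserves $\cD$ and null sets of initial data. \qed

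\begin{remark}
The assumption $p\le n-2$ enters only through the connectedness of $M$ and Lemma \ref{L2.1}(3). Thus Theorem \ref{T2} also holds for $p=n-1$ on each network for which all points of $\Sigma$ are strict saddles. It cannot hold on every connected network when $p\ge n-1$, since it then fails already for $m=0$ and $\Xi_i\equiv O$; see \cite{Ma,M-B}.
\end{remark}

\begin{remark}\label{R4.2}
The strict saddle property alone cannot make the exceptional set null. On $\mathbb S^1\times\mathbb R^2$, consider
\[
V=\tfrac12\big(k(\varphi)x^2+k(\varphi+\pi)y^2\big),\qquad k(\varphi)=(1-\sin\varphi)^2-\tfrac54.
\]
Since $k<0$ on $[0,\pi]$, every point of the circle $x=y=0$ is a strict saddle. But $k$ has positive mean, so this circle is an attracting periodic orbit of $-\nabla V+\ve\partial_\varphi$ for every $\ve>0$.
\end{remark}

\section{Conclusion}\label{sec:5}

For $p\le n-2$ and any connected network, we have shown that a coupling strength large compared with $\|\Xi\|_\infty+m\|\Xi\|_\infty^2/\gamma^2$ leads to exponential phase-locking, outside a set of initial data of probability $Ce^{-c/\ve}$. This answers the phase-locking question of \cite{H-K-K} for the second-order model at strong coupling, without a small-inertia assumption. For $p\ge3$, the coupling scale cannot be lowered in general if the oscillators are to stay near consensus.

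Two matters are not settled here. For non-identical frequencies, we do not claim that the exceptional set is null; by Remark \ref{R4.2}, such a statement would need more than the strict saddle property. Also, our constants come from compactness and the {\L}ojasiewicz inequality, so their dependence on the network is not explicit. In particular, our results do not contain the $N$-independent local estimates of \cite{K-S}.

\appendix

\section{Proof of Lemma \ref{L4.2}}\label{app:A}

Constants in this appendix may depend on $z$. Let $H:=\Hess\cV(z)$. In normal coordinates with Christoffel symbols $\Gamma$, equation \eqref{B-1} becomes
\[
\mu x''+\nu x'+Hx=\mathcal N(x,x'),
\]
where
\[
\mathcal N(x,x'):=-\mu\Gamma(x)(x',x')+\mu G(x)x'+\nu X(x)+Hx-\nabla\cV(x).
\]
For small $\delta_z$, both solutions stay in the convex set $\{|x|\le2\delta_z,\ \sqrt\mu|x'|\le2\delta_z\}$. Since $\ve\le\delta_z$, on this set we have
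\[
|\partial_x\mathcal N|\le C\delta_z,\qquad|\partial_{x'}\mathcal N|\le C\sqrt\mu\,\delta_z.
\]
So $y:=x-\tilde x$ satisfies
\[
|\mu y''+\nu y'+Hy|\le C\delta_z(|y|+\sqrt\mu|y'|).
\]

By Lemma \ref{L2.1}(3), we can choose $\alpha>0$ such that $P:=H+\alpha I$ is invertible and has a unit eigenvector $e$ with eigenvalue $-k<0$. Let $\lambda$ be the positive root of $\mu\lambda^2+\nu\lambda=\alpha$. Since $\max\{\mu,\nu\}=1$, both $\lambda$ and $\tilde\nu:=\nu+2\mu\lambda$ lie between positive constants independent of $\mu,\nu$. The function $\zeta:=e^{-\lambda s}y$ satisfies
\[
\mu\zeta''+\tilde\nu\zeta'+P\zeta=\mathcal R,\qquad|\mathcal R|\le C\delta_z(|\zeta|+|\zeta'|).
\]
Consider the indefinite quadratic form
\[
\mathcal Q:=\frac\mu2|\zeta'|^2+\frac12\ip{P\zeta}\zeta+\eta_2\mu\ip{\zeta'}{P\zeta}.
\]
Its derivative is
\[
\mathcal Q'=-\tilde\nu|\zeta'|^2-\eta_2|P\zeta|^2+\eta_2\big(\mu\ip{\zeta'}{P\zeta'}-\tilde\nu\ip{\zeta'}{P\zeta}\big)+\ip{\mathcal R}{\zeta'+\eta_2P\zeta}.
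\]
As $P$ is invertible, choosing first $\eta_2$ and then $\delta_z$ small gives $\mathcal Q'\le0$ on $[0,\ell]$.

At $s=0$ we have $\zeta=\beta e$ and $\zeta'=y'(0)-\lambda\beta e$. In case (a), $\mathcal Q(0)=-k\beta^2/2$. In case (b),
\[
\mathcal Q(0)\le-\frac k2\beta^2+C\mu(1+A)^2\beta^2\le-\frac k4\beta^2
\]
for small $\delta_z$. In both cases,
\[
\frac k4\beta^2\le-\mathcal Q(\ell)\le C\big(|\zeta(\ell)|^2+\mu|\zeta'(\ell)|^2\big)\le Ce^{-2\lambda\ell}\big(|y(\ell)|^2+\mu|y'(\ell)|^2\big)\le Ce^{-2\lambda\ell}.
\]
This proves the lemma. \qed

\section{Proof of Lemma \ref{L4.3}}\label{app:B}

Since $\mu<1$, we have $\nu=1$. If $\mu=0$, then $\psi_s$ is the flow of $u^s=X-\nabla\cV$, and the claims are immediate. Let $\mu>0$. By Lemma \ref{L2.3}, $|u|\le\rho_1$.

Vary $S(0)$ in a nonzero direction. Let $\xi(s)$ be the resulting variation of $S(s)$, and let $\chi:=D\xi$, which is the covariant variation of $u(s)$. Differentiating \eqref{B-1} gives
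\[
\mu D\chi=-\chi-\mu\,\mathrm{Rm}(\xi,u)u+\mu(\nabla_\xi G)u+\mu G\chi+\nabla_\xi X-\nabla_\xi\nabla\cV,
\]
where $\mathrm{Rm}$ is the curvature tensor. Therefore
\[
|\mu D\chi+\chi|\le C_3(|\xi|+\mu|\chi|).
\]
Initially $|\chi|\le C\rho|\xi|$. Choose $A>\max\{4C_3,C\rho,1\}$ and $\mu_1:=1/(4A+4C_3)$, increasing $A$ first if this is needed for the case $\mu=0$.

The pair $(\xi,\chi)$ solves a linear equation, so it never vanishes. At a time when $|\chi|=A|\xi|$, we thus have $\xi\ne0$ and
\[
\mu(|\chi|-A|\xi|)'\le\big(-A+C_3+\mu A(C_3+A)\big)|\xi|\le-\frac A2|\xi|<0.
\]
Hence $|\chi|\le A|\xi|$ for all $s\ge0$, and consequently $|\xi(s)|\ge e^{-As}|\xi(0)|$.

It follows that $\psi_s$ is a local diffeomorphism of the compact connected manifold $M$, and so a covering map. It is homotopic to the identity, so it is surjective on the fundamental group and has only one sheet. Thus it is a diffeomorphism, and $u^s$ is well defined. The identity $\nabla_\xi u^s=\chi$ gives the remaining bound. \qed

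\begin{thebibliography}{99}

\bibitem{A-P} D. Angeli and L. Praly, \emph{Stability robustness in the presence of exponentially unstable isolated equilibria}, IEEE Trans. Automat. Control \textbf{56} (2011).

\bibitem{B-B-J} P. B\'egout, J. Bolte and M. A. Jendoubi, \emph{On damped second-order gradient systems}, J. Differential Equations \textbf{259} (2015); arXiv:1411.8005.

\bibitem{C-D-H-R} H. Cho, J.-G. Dong, S.-Y. Ha and S.-Y. Ryoo, \emph{Quantitative relaxation dynamics from generic initial configurations in the inertial Kuramoto model}, arXiv:2503.00720.

\bibitem{H-K-K} S.-Y. Ha, M. Kang and D. Kim, \emph{Emergent behaviors of high-dimensional Kuramoto models on Stiefel manifolds}, Automatica \textbf{136} (2022). Numbering refers to the arXiv version of January 2021.

\bibitem{H-R} S.-Y. Ha and S.-Y. Ryoo, \emph{On the emergence and orbital stability of phase-locked states for the Lohe model}, J. Stat. Phys. \textbf{163} (2016).

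\bibitem{H-J} A. Haraux and M. A. Jendoubi, \emph{Convergence of solutions of second-order gradient-like systems with analytic nonlinearities}, J. Differential Equations \textbf{144} (1998).

\bibitem{J-G} C. Jin, R. Ge, P. Netrapalli, S. M. Kakade and M. I. Jordan, \emph{How to escape saddle points efficiently}, Proc. 34th International Conference on Machine Learning, 2017.

\bibitem{K-S} D. Kim and W. Shim, \emph{Asymptotic stability of the high-dimensional Kuramoto model on Stiefel manifolds}, arXiv:2412.18923.

\bibitem{Ku} Y. Kuramoto, \emph{Chemical Oscillations, Waves, and Turbulence}, Springer, 1984.

\bibitem{Lo} M. A. Lohe, \emph{Non-Abelian Kuramoto models and synchronization}, J. Phys. A \textbf{42} (2009), 395101.

\bibitem{Loj} S. {\L}ojasiewicz, \emph{Ensembles semi-analytiques}, IHES notes, 1965.

\bibitem{Ma} J. Markdahl, \emph{Synchronization on Riemannian manifolds: multiply connected implies multistable}, arXiv:1906.07452.

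\bibitem{M-P-G} J. Markdahl, D. Proverbio and J. Gon\c calves, \emph{Robust synchronization of heterogeneous robot swarms on the sphere}, arXiv:2004.00296.

\bibitem{M-T-G} J. Markdahl, J. Thunberg and J. Gon\c calves, \emph{High-dimensional Kuramoto models on Stiefel manifolds synchronize complex networks almost globally}, Automatica \textbf{113} (2020), 108736.

\bibitem{Mar} J. E. Marsden, \emph{Lectures on Mechanics}, Cambridge University Press, 1992.

\bibitem{M-B} A. D. McRae and N. Boumal, \emph{Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs}, SIAM J. Optim. \textbf{34} (2024); arXiv:2307.02941.

\end{thebibliography}

\end{document}
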